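# How Far Can Feedback Move a Swarm When Every Markov Matrix Preserves the Desired Formation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic swarm guidance, $m$ agents move independently among $n$ bins using a common Markov matrix for which the desired formation is stationary. We ask what this property guarantees when the matrix is chosen by arbitrary feedback. For the uniform formation and an equilibrium start, we answer the question for all $m$ and $n$, with no mixing assumption. An explicit staircase is the most unbalanced configuration that feedback can force in $e^L$ steps, up to a factor in time that is polynomial in $n$, $L$ and $\log m$. For long horizons $T$ and small errors, the worst squared Hellinger error is $(1+o(1))\,n(n^2-1)\log T/(24m)$, so the required number of agents is cubic in $n$. For any fixed formation, in a limit of many agents, long horizons and small steps, we determine the worst relative error within a factor $\sqrt2$. It is the sampling noise multiplied by an explicit product, which ranges from $(n-1)/2$ to nearly $2^{n-1}-1$.

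## I. Introduction

A large swarm can be given a shape by dividing space into bins and letting every agent follow a Markov chain whose stationary distribution is the desired formation $\Theta$. Bandyopadhyay, Chung and Hadaegh [1] improve this scheme by recomputing the Markov matrix from the observed swarm at each time instant. Their design leaves considerable freedom: any cost may be optimized, provided that $\Theta$ remains stationary and certain entrywise bounds hold.

This freedom looks harmless. If the matrices are fixed in advance, a swarm that starts in equilibrium stays in equilibrium. With infinitely many agents, the same is true under feedback. A finite swarm, however, fluctuates, and feedback can wait for a fluctuation, retain it and build on it.

In this paper, we ask how far such feedback can move the swarm, and hence how many agents make every choice of stationary matrices safe.

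### A. Literature Review

Markov chain guidance with a fixed matrix is developed in [2]. For feedback-based matrices, [1, Theorem 6] states a sufficient number of agents that is linear in $n$, and this result is quoted in [3]. Its proof propagates each agent's distribution through the product of the matrices as if they were fixed in advance.

Recent finite-population analyses concern particular controllers. Hindes et al. [4] study a local sensing rule. Fu and Dubey [5] propagate covariances for smooth feedback over a fixed horizon. Kalise, Moschen and Pavliotis [6] prove that a stabilizing feedback keeps the error at the sampling level for exponentially long times. We instead take the worst case over all feedback laws that preserve $\Theta$.

The qualitative danger is well known. Adaptively choosing among kernels with a common stationary distribution can bias a Markov chain [7], [8]. In physics, feedback that changes rates without changing equilibrium weights is a Maxwell demon [9], [10]. With two bins, our problem is essentially the Ehrenfest urn [11]. To our knowledge, the extremal configuration for many bins and the amplification formula below are new.

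We borrow two techniques: controlling a distribution through its sorted partial sums, as in Lovász and Simonovits [12], and mixing likelihood ratios, as in Robbins and Siegmund [13]. An invariant staircase also appears in the limit on algorithmic cooling of Schulman, Mor and Weinstein [14]. There the step is supplied by a heat bath, whereas here it comes from sampling noise.

### B. Main Contributions

The first contribution solves the problem for the uniform formation. For each $L\ge1$ we define a permutohedron $\Pi_L$. From an equilibrium start, no feedback law is likely to leave it much before time $e^L$ (Theorem 2). A law that moves agents only along a path becomes at least as unbalanced as every configuration in $\Pi_L$ not much later (Theorem 1). Both statements are nonasymptotic. They give the cubic law, with its sharp constant, when $\log n+\log\log m\ll\log T\ll m/n^3$.

Second, we treat any fixed formation with weights $\theta_1\le\dots\le\theta_n$, in the small-step limit of Assumption 2. Within a factor $\sqrt2$, the worst feedback amplifies the sampling noise by

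$$A=\prod_{j=2}^n\Big(1+\frac{\theta_j}{\theta_1+\dots+\theta_j}\Big)-1. \tag{1}$$

Third, in the same limit, we treat an infinite horizon under the matrix hypotheses used in [1]: irreducibility, a positive diagonal, and a lower bound $\gamma$ on the positive entries. The same answer holds with $1/\gamma$ in place of $T$.

Section II states the problem. Sections III and IV treat the uniform formation, and Section V treats arbitrary formations. Section VI gives examples, and Section VII concludes. The Appendix states the standard facts (F1)–(F4) that we use.

### C. Notations

Distributions are row vectors, $\mathbf 1$ is the column of ones, and $\mathbf 1_S$ is the indicator column of a set $S$ of bins. We write $x(S)=\sum_{i\in S}x[i]$. In one-step calculations, a prime denotes the next state and $\mathbb E$ is conditional on the past. Logarithms are natural.

A vector $x$ *majorizes* $y$ if they have the same sum and, for every $s$, the $s$ largest entries of $x$ sum to at least as much as those of $y$.

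## II. Preliminaries and Problem Statement

**Definition 1** *(Formation and Errors).* The desired formation is a probability vector $\Theta=(\theta_1,\dots,\theta_n)$ with $n\ge2$ and $0<\theta_1\le\dots\le\theta_n$. A *configuration* is a vector of $n$ nonnegative integers with sum $m$. The configuration at time $k$ is $N_k$, and $\mu_k=N_k/m$. The relative error and the Hellinger error are given by

$$u_k[i]=\frac{\mu_k[i]}{\theta_i}-1,\qquad D_H^2(\mu_k,\Theta)=\frac12\sum_i\Big(\sqrt{\mu_k[i]}-\sqrt{\theta_i}\Big)^2 .$$

**Definition 2** *(Feedback Law).* A feedback law is a sequence of stochastic matrices $M_k$ with $\Theta M_k=\Theta$, adapted to a filtration that records the agents' positions. Given the past, the agents move independently according to $M_k$. Memory and randomization are allowed.

**Definition 3** *(Gain and Floor).* A law has *gain* $\xi\in(0,1]$ if always $M_k[i,i]\ge1-\xi$. It has *floor* $\gamma>0$ if every $M_k$ is irreducible, has a positive diagonal, and has all positive entries at least $\gamma$.

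**Assumption 1** *(Equilibrium Start).* Unless a statement allows any initial state, the agents start independently with distribution $\Theta$.

**Remark 1.** Definition 2 corresponds to constraints (LP1,2) of [1] on the recurrent bins. The gain corresponds to (LP3), and the floor to the consequence of (LP4) used in its convergence proof. All our agents use the same matrix, as happens with exact or broadcast estimates. We omit the decaying suppression term of [1], which does not preserve $\Theta$.

### A. Problem Statement

Given $\Theta$, $m$ and a horizon $T$, we seek:

- a region that the swarm is unlikely to leave under any feedback law;
- a feedback law showing that the resulting error bound is attained.

Without feedback, every $N_k$ is multinomial. Then $\mathbb E D_H^2\le(n-1)/(2m)$ at every time. For fixed $\Theta$ and $1\ll\log T\ll m$, Chernoff's bound also gives, with probability tending to one,

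$$\max_{k\le T}\|u_k\|_\infty\le(1+o(1))\sqrt{\frac{2\log T}{m\theta_1}}. \tag{2}$$

### B. The Pair Matrix

Our constructions use the following matrix $K_{ij}$. Each agent in bin $i$ or $j$, with probability $\xi$, redraws its bin from these two with probabilities proportional to $\theta_i,\theta_j$. All other agents stay. This matrix preserves $\Theta$ and has gain $\xi$.

A *block* consists of $\lceil\xi^{-1}\log(2m)\rceil$ steps. With probability at least $1/2$, every agent in the pair redraws during a block. Conditional on this event, the split between the two bins is exactly binomial.

## III. Construction of the Worst-Case Feedback Law

In this section and the next, $\Theta$ is uniform, so the admissible matrices are the doubly stochastic ones.

### A. The Staircase

For $x\ge y\ge0$, put $b=(x-y)/(x+y)$ and

$$J(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}=(x+y)\sum_{r\ge1}\frac{b^{2r}}{2r(2r-1)},$$

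with $J(0,0)=0$. This is the large-deviation cost of the split $(x,y)$ for fair coins. The series shows that

$$\frac{(x-y)^2}{2(x+y)}\le J(x,y)\le\frac{(x-y)^2}{x+y}, \tag{3}$$

and that the lower bound is asymptotically exact as $b\to0$.

Fix $L>0$ and let $G(x)=\min\{y\in[0,x]:J(x,y)\le L\}$. Then $G(x)=0$ for $x\le L/\log2$. For larger $x$, we have $J(x,G(x))=L$ and $G'(x)=-\log(1+b)/\log(1-b)\in(0,1)$. Thus $G$ is nondecreasing and 1-Lipschitz. Since $J$ is homogeneous of degree one, $G(x)/x$ is also nondecreasing.

**Definition 4** *(Staircase).* The staircase $a=(a_1,\dots,a_n)$ is the unique real vector with sum $m$ and $a_{s+1}=G(a_s)$. Put $F_s=a_1+\dots+a_s$ and

$$\Pi_L=\{N\in\mathbb R^n:\ N\mathbf 1=m,\ \ N(S)\le F_{|S|}\text{ for all }S\}.$$

By (F1), $\Pi_L$ is the convex hull of the permutations of $a$. The properties of $G$ imply that the gaps $a_s-a_{s+1}$ are nonincreasing in $s$. So are the ratios $a_{s+1}/a_s$, while $a_s>0$.

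### B. Building the Staircase

> **Method 1: Staircase Feedback**
>
> *Operation $s$:* apply $K_{s,s+1}$ until $N[s+1]\le G(N[s])$.
>
> *Sweep:* perform operations $1,\dots,n-1$ in order.
>
> Perform $\lceil n^2\log(mn)\rceil$ sweeps, and use the identity matrix thereafter.

**Theorem 1.** *Let $\Theta$ be uniform, $L\ge1$ and $\xi\in(0,1]$. From any initial state, the expected number of steps before Method 1 finishes is at most*

$$C\,\xi^{-1}n^3\log^2(mn)\,L^{3/2}e^L,$$

*where $C$ is an absolute constant. The final configuration majorizes every configuration in $\Pi_L$.*

**Proof:** We first bound the duration of one operation. Suppose that the pair contains $\nu\ge1$ agents, and let $X\sim\mathrm{Bin}(\nu,1/2)$. Let $y\in[1,\nu]$ be the least integer with $y>G(\nu-y)$. A binomial split ends the operation if $X\le y-1$.

If $y<\nu/2$, then $J(\nu-y,y)\le L$, and (F2) gives $\mathbb P(X\le y)\ge cL^{-1/2}e^{-L}$ for an absolute $c>0$. This bound is immediate if $y\ge\nu/2$. Comparing consecutive binomial coefficients gives

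$$\mathbb P(X\le y)\le\frac{\nu+1}{y}\,\mathbb P(X\le y-1).$$

Either $y\ge\nu/4$, or (3) gives $\nu\le8L$. In both cases $(\nu+1)/y\le9L$. Hence an operation lasts $O(L^{3/2}e^L)$ blocks in expectation, which proves the time bound.

Now consider the deficits $D_s=F_s-N[1]-\dots-N[s]$, with $D_0=D_n=0$. Operation $s$ changes only $D_s$. Let $\Gamma$ be the inverse of $x\mapsto x+G(x)$. Its difference quotients lie in $[1/2,1]$.

We have $a_s=\Gamma(a_s+a_{s+1})$, and after operation $s$ we have $N[s]\ge\Gamma(N[s]+N[s+1])$. Therefore, for some $\vartheta\in[1/2,1]$,

$$D_s=D_{s-1}+a_s-N[s]\le(1-\vartheta)D_{s-1}+\vartheta D_{s+1}.$$

Suppose that $D_j\le\kappa(n^2-j^2)$ for all $j$, as holds initially with $\kappa=m/n$. After operation $s$,

$$D_s\le\kappa(n^2-s^2-1)\le\kappa(1-n^{-2})(n^2-s^2).$$

Each sweep thus multiplies $\kappa$ by $1-n^{-2}$, and at the end every $D_s$ is less than one. By integrality, $N[1]+\dots+N[s]\ge\lfloor F_s\rfloor$ for all $s$, which proves the majorization claim. $\blacksquare$

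## IV. Main Result: Confinement Analysis

We now show that no feedback law is substantially faster than Method 1, even if it uses dense or nonreversible matrices.

**Theorem 2.** *Let $\Theta$ be uniform and $L\ge1$. Under Assumption 1, every feedback law satisfies*

$$\mathbb P(N_k\notin\Pi_L\text{ for some }k\le T)\le9n^3L^2(T+1)e^{-L}.$$

### A. Comparison with Two Bins

Only sizes $s$ with $a_{s+1}>0$ give constraints that a configuration can violate. Fix such an $s$, and put

$$\sigma=a_s+a_{s+1},\qquad\Delta=a_s-a_{s+1},\qquad b_*=\Delta/\sigma.$$

For $|S|=s$ and $0\le b\le b_*$, define

$$Y_S=N(S)-F_{s-1},\qquad \ell_b(Y)=(1+b)^Y(1-b)^{\sigma-Y}.$$

The constraint for $S$ reads $Y_S\le a_s$. The function $\ell_b$ is nondecreasing, and $\ell_b(\sigma/2)\le1$. The concave function $b\mapsto\log\ell_b(a_s)$ vanishes at zero with slope $\Delta$, and equals $L$ at $b_*$. Together with (3), this gives

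$$Lb/b_*\le\log\ell_b(a_s)\le b\Delta,\qquad L\le b_*\Delta\le2L. \tag{4}$$

Let $z=(1+b)/(1-b)$. For $p\in[0,1]^n$ with sum $s$, put

$$\psi_b(p)=\sum_iN[i]\log\big(1+(z-1)p_i\big)-F_{s-1}\log z+\sigma\log(1-b).$$

This function is concave in $p$ for $N\in\Pi_L$. Since the agents move independently,

$$\mathbb E\,\ell_b(Y_S')=\exp\psi_b(M\mathbf 1_S). \tag{5}$$

**Lemma 1.** *Let $N\in\Pi_L$, and label the bins so that $p_1\ge\dots\ge p_n$. Let $R$ consist of the first $s$ bins, and put*

$$d(p)=\sum_{i\notin R}p_i,\qquad\alpha=p_s-p_{s+1},\qquad\delta=p_s+p_{s+1}-1.$$

*For $0<b\le b_*$, the number $\tilde b=\alpha b/(1+\delta b)$ lies in $[0,b]$, and*

$$\psi_b(p)\le b\Delta\big(1-2d(p)\big), \tag{6}$$

$$\psi_b(p)\le\log\ell_{\tilde b}(Y_R). \tag{7}$$

**Proof:** The claim about $\tilde b$ follows from $|\delta|\le1-\alpha$.

The numbers $\omega_i=\log(1+(z-1)p_i)$ are nonincreasing. Let $Y$ be either $Y_R$ or $a_s$, and replace the entries $(a_s,a_{s+1})$ of $a$ by $(Y,\sigma-Y)$. The resulting vector has the same total as $N$, and its partial sums dominate those of $N$. Summation by parts gives

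$$\sum_iN[i]\omega_i\le\sum_{i\ne s,s+1}a_i\omega_i+Y\omega_s+(\sigma-Y)\omega_{s+1}.$$

For $i<s$, concavity and the monotonicity of the gaps give

$$\omega_i\le\log z-\frac{2b}{1+b}(1-p_i),\qquad a_i\ge a_s+\Delta\ge(1+b)a_s.$$

For $i>s+1$, concavity and the monotonicity of the ratios give

$$\omega_i\le\frac{2b}{1-b}\,p_i,\qquad a_i\le\frac{a_{s+1}^2}{a_s}\le(1-b)a_{s+1}.$$

Write $U=\sum_{i<s}(1-p_i)$ and $V=\sum_{i>s+1}p_i$. Combining these bounds,

$$\psi_b(p)\le-2ba_sU+2ba_{s+1}V+Y\log\big(1+b(2p_s-1)\big)+(\sigma-Y)\log\big(1+b(2p_{s+1}-1)\big).$$

Since $p$ has sum $s$, we have $d(p)=U+1-p_s=V+p_{s+1}$ and $\delta=U-V$. Taking $Y=a_s$ and using $\log(1+x)\le x$ proves (6).

With $Y=Y_R$, the two logarithmic terms equal $\sigma\log(1+b\delta)+\log\ell_{\tilde b}(Y_R)$. Moreover,

$$\sigma\log(1+b\delta)\le b\sigma(U-V)\le2ba_sU-2ba_{s+1}V.$$

This proves (7). $\blacksquare$

### B. Proof of Theorem 2

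We may assume $L\ge1+2\log n$, since otherwise the bound exceeds one. For each relevant $s$, put $b_0=2\log n/\Delta$. By (4), $b_0\le(1-1/L)b_*$. Define

$$\phi(Y)=b_*\int_{b_0}^{b_*}\ell_b(Y)\frac{db}{b^2},\qquad\Phi_s(N)=\sum_{|S|=s}\phi(Y_S).$$

We claim that, for $N\in\Pi_L$ and every doubly stochastic $M$,

$$\mathbb E\,\Phi_s(N')\le\Phi_s(N)+3n^2L. \tag{8}$$

Apply Lemma 1 to $p=M\mathbf 1_S$. Call $S$ *leading* if $d(p)<1/2$ and $Y_R>\sigma/2$. By (6) and (7), every other set has $\psi_b(p)\le0$ for all $b\le b_*$.

*At most one set is leading.* If $R_1,R_2$ have size $s$ and $r=|R_1\setminus R_2|\ge1$, concavity of $F$ gives

$$N(R_1)+N(R_2)=N(R_1\cap R_2)+N(R_1\cup R_2)\le F_{s-r}+F_{s+r}\le F_{s-1}+F_{s+1}.$$

Thus $Y_{R_1}+Y_{R_2}\le\sigma$, so all leading sets have the same $R$.

For two sets $S_1,S_2$ of size $s$, the vector $\bar p=M(\mathbf 1_{S_1}+\mathbf 1_{S_2})/2$ is majorized by $(\mathbf 1_{S_1}+\mathbf 1_{S_2})/2$. Hence

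$$d(\bar p)\ge|S_1\setminus S_2|/2. \tag{9}$$

If both sets are leading, their common $R$ shows that $d(\bar p)<1/2$. Therefore $S_1=S_2$.

*The other sets contribute little.* Fix $b\in[b_0,b_*]$, and let $S_*$ maximize $\psi_b(M\mathbf 1_S)$. Suppose that $r=|S\setminus S_*|\ge1$, and form $\bar p$ from $S$ and $S_*$. Concavity, (6) and (9) give

$$\psi_b(M\mathbf 1_S)\le\psi_b(\bar p)\le-b\Delta(r-1)\le-2(r-1)\log n.$$

There are at most $(n^2/4)^r$ such sets. The sum of (5) over nonleading sets is therefore at most

$$1+\sum_{r\ge1}(n^2/4)^r\,n^{-2(r-1)}\le n^2.$$

*The leading set.* Use (7). Where $\tilde b\ge b_0$, substitute $db/b^2=\alpha\,d\tilde b/\tilde b^2$. This part of the integral contributes at most $\phi(Y_R)$. Where $\tilde b<b_0$, (4) gives $\ell_{\tilde b}(Y_R)\le n^2$.

Altogether, $\mathbb E\,\Phi_s(N')\le\Phi_s(N)+2n^2b_*/b_0$. Since $b_*/b_0\le L/\log n$, this proves (8).

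For the equilibrium start, formula (5) holds with $N=a$ and $M=\mathbf 1\Theta$. Here $d(p)=s(n-s)/n\ge1/2$, so no set is leading and $\mathbb E\,\Phi_s(N_0)\le3n^2L$.

Let $\Phi=\sum_s\Phi_s$, and let $\tau$ be the first exit time from $\Pi_L$. Then

$$\mathbb E\,\Phi(N_{\min(T,\tau)})\le3n^3L(T+1).$$

At time $\tau$, some $Y_S$ exceeds $a_s$. Integrating (4) over $[(1-1/L)b_*,b_*]$ gives $\Phi(N_\tau)\ge\phi(a_s)\ge e^{L-1}/L$. Markov's inequality completes the proof. $\blacksquare$

### C. The Number of Agents

By (F1), Theorems 1 and 2 match for every symmetric convex measure of error. For the squared Hellinger distance they give the following.

**Corollary 1.** *Let $\Theta$ be uniform, and let $T\to\infty$ with $\log n+\log\log m=o(\log T)$ and $n^3\log T=o(m)$. Put*

$$E=\frac{n(n^2-1)\log T}{24m}.$$

*Fix $\varepsilon\in(0,1)$. Under Assumption 1, every feedback law satisfies $\max_{k\le T}D_H^2(\mu_k,\Theta)\le(1+\varepsilon)E$ with probability $1-o(1)$. Some law makes this maximum at least $(1-\varepsilon)E$ with probability $1-o(1)$.*

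**Proof:** Take $L=(1\pm\varepsilon/2)\log T$. By (3), every gap is at most $2\sqrt{La_1}$. Since $a_1\ge m/n$, we get $a_1-a_n=o(a_1)$. Hence, uniformly in $s$, $a_s\sim m/n$ and $a_s-a_{s+1}\sim2\sqrt{Lm/n}$. It follows that

$$D_H^2(a/m,\Theta)\sim\frac1{8m^2}\sum_{s<t}(a_s-a_t)^2\sim\frac{n(n^2-1)L}{24m}.$$

Theorem 2 gives the upper bound.

The configuration with partial sums $\lfloor F_s\rfloor$ differs from $a$ by less than one in each entry. The gaps tend to infinity, so this configuration is decreasing, lies in $\Pi_L$ and has the same asymptotic error. Theorem 1 with $\xi=1$ and Markov's inequality give the lower bound. $\blacksquare$

In this regime, the number of agents needed to guarantee a small Hellinger error $\xi_{\rm des}$ is therefore

$$(1+o(1))\,\frac{n(n^2-1)\log T}{24\,\xi_{\rm des}^2}.$$

## V. Extension to Arbitrary Formations

Unequal bins permit a further effect. A group of light bins can act as a pump for a heavier bin, and the enlarged group is then a stronger pump.

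**Definition 5.** Let $W_j=\theta_1+\dots+\theta_j$ and $w=\theta_1\theta_2/(\theta_1+\theta_2)$. Starting from $h_2=1$, define, for $2\le j\le n$,

$$c_j=h_j/W_j,\qquad h_{j+1}=h_j+\theta_jc_j.$$

With the convention $W_0c_1=0$, let

$$v[i]=\sum_{l>i}\theta_lc_l-W_{i-1}c_i.$$

Then $v[1]=h_{n+1}-1$ is the number $A$ in (1).

**Assumption 2** *(Small-Step Limit).* The formation $\Theta$ is fixed, $m,T\to\infty$ and $\xi\to0$, with $\log\log m+\log(1/\xi)=o(\log T)$ and $\log T=o(m)$.

The two relevant noise levels are

$$g_-=\sqrt{\frac{2\log T}{m}\Big(\frac1{\theta_1}+\frac1{\theta_n}\Big)},\qquad g_+=\sqrt{\frac{2\log T}{m}\Big(\frac1{\theta_1}+\frac1{\theta_2}\Big)}.$$

Both lie between $1$ and $\sqrt2$ times the square root in (2).

### A. Construction of the Feedback Law

An *ideal move* $(j,\pm)$ on $u\in\mathbb R^n$ sets $u[1]-u[j]=\pm1$. It preserves $\theta_1u[1]+\theta_ju[j]$ and all other entries. These moves are affine maps that do not increase $\ell_\infty$ distances.

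**Lemma 2.** *Finite sequences of ideal moves take $0$ arbitrarily close to $v$.*

**Proof:** Let $\bar u_j$ be the $\Theta$-weighted mean of the first $j$ entries, and let $v^{(j)}[i]=\sum_{i<l\le j}\theta_lc_l-W_{i-1}c_i$ for $i\le j$. We show by induction that, from any $u$, moves among the first $j$ bins bring these entries arbitrarily close to either of $\bar u_j\pm v^{(j)}$. The case $j=1$ is trivial. By continuity, we may calculate as if the approximations were exact.

Let $D=\bar u_{j-1}-u[j]$. Put the first $j-1$ entries in the state $\bar u_{j-1}-v^{(j-1)}$. Since $v^{(j-1)}[1]=h_j-1$, we now have $u[1]-u[j]=D-h_j+1$. The move $(j,+)$ changes $D$ to

$$D+\frac{1/W_{j-1}+1/\theta_j}{1/\theta_1+1/\theta_j}\,(h_j-D).$$

The fraction lies in $(0,1]$, so repeating this cycle makes $D$ converge to $h_j$. In the limit, $\bar u_{j-1}=\bar u_j+\theta_jc_j$ and $u[j]=\bar u_j-W_{j-1}c_j$. Putting the first $j-1$ entries in the state $\bar u_{j-1}+v^{(j-1)}$ then gives $\bar u_j+v^{(j)}$. The other sign is symmetric. $\blacksquare$

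**Theorem 3.** *Under Assumption 2, fix $\varepsilon\in(0,1)$ and let $g=(1-\varepsilon)g_-$. From any initial state:*

*(i) Some law with gain $\xi$ reaches $u_k=gv+o(g)$ within $T^{1-\varepsilon}$ steps, with probability $1-o(1)$.*

*(ii) Some law with gain $\xi$ and floor $1/T$ has $u_k=gv+o(g)$ for a long-run expected fraction $1-o(1)$ of all times.*

**Proof:** (i) First apply $(1-\xi)I+\xi\mathbf 1\Theta$ for $\lceil2\xi^{-1}\log m\rceil$ steps. With probability $1-o(1)$, all agents redraw and $u=o(g)$.

Fix $\eta\in(0,1)$ and a sequence of $Q$ ideal moves taking $0$ within $\eta$ of $v$. Execute $(j,\pm)$ by applying $K_{1j}$ until

$$\pm(u[1]-u[j])\in[(1-\eta/Q)g,\ g].$$

The final distance from $gv$ is at most $(2\eta+o(1))g$.

Between moves $u=O(g)=o(1)$, so the active pair contains $(1+o(1))m(\theta_1+\theta_j)$ agents. After all of them redraw, $u[1]-u[j]$ is a centered and scaled binomial variable with variance $(1+o(1))(1/\theta_1+1/\theta_j)/m$. By (F4), a block succeeds with probability at least $T^{-(1-\varepsilon)^2-o(1)}$. A block has length $T^{o(1)}$, so Markov's inequality gives the time bound. Finally, let $\eta\to0$ sufficiently slowly.

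(ii) Divide time into rounds of length $\lceil T^{1-\varepsilon/2}\rceil$. At the start of a round, create an auxiliary copy of the swarm. Run the law of (i) on the copy with gain $\xi/2$, and then freeze the copy. When the copy uses $M_k$, let the real swarm use

$$(1-\rho)M_k+\rho\mathbf 1\Theta,\qquad\rho=1/(\theta_1T).$$

For large $T$, this law has gain $\xi$ and floor $1/T$.

Couple each agent to follow its twin until its first $\rho$-redraw, and to move independently afterwards. The filtration records both swarms and the redraws. Conditional on the copy's trajectory, the real agents are independent during the round, and an agent that has redrawn has distribution $\Theta$. After $j$ steps, the real relative error therefore has conditional mean $(1-\rho)^j=1-o(1)$ times that of the copy. Its fluctuations are of order $m^{-1/2}=o(g)$. With probability $1-o(1)$, the copy is frozen at $gv+o(g)$ for all but a vanishing fraction of the round. $\blacksquare$

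### B. Confinement Analysis

Define

$$f(S)=\sum_{i\in S,\ j\notin S}\theta_i\theta_jc_{\max(i,j)},\qquad Z=\{x:\ x\mathbf 1=0,\ x(S)\le f(S)\text{ for all }S\}.$$

Since $c_{j+1}/c_j=(W_j+\theta_j)/(W_j+\theta_{j+1})\in[\theta_j/\theta_{j+1},1]$, the sequence $c_j$ is nonincreasing and $\theta_jc_j$ is nondecreasing. In particular, $c_j\ge c_n\ge1$ and $\theta_jc_j\ge\theta_2c_2\ge1/2$. For $x\in Z$,

$$\frac{|x[i]|}{\theta_i}\le\frac{f(\{i\})}{\theta_i}=W_{i-1}c_i+\sum_{l>i}\theta_lc_l\le A. \tag{10}$$

Summing $f(\{i\})\le A\theta_i$ over the lighter side of a cut, we also get

$$w\le\Theta(S)(1-\Theta(S))\le f(S)\le A/2 \tag{11}$$

for every nonempty proper set $S$. All sets $S$ below are of this kind.

**Lemma 3.** *If $x\in Z$, $i\in S$ and $j\notin S$, then*

$$\frac{x[i]}{\theta_i}-\frac{x[j]}{\theta_j}\ge1-\frac{f(S)-x(S)}{w}.$$

**Proof:** Use the constraints for $S\setminus\{i\}$ and $S\cup\{j\}$, together with $1/\theta_i+1/\theta_j\le1/w$. It then suffices to prove

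$$\frac{f(S)-f(S\setminus\{i\})}{\theta_i}-\frac{f(S\cup\{j\})-f(S)}{\theta_j}\ge1.$$

The left side equals $(\theta_i+\theta_j)c_{\max(i,j)}+\sum_{l\ne i,j}\pm\theta_l(c_{\max(i,l)}-c_{\max(j,l)})$, with a minus sign exactly when $l\in S$. Put $i_0=\min(i,j)$ and $j_0=\max(i,j)$. Taking the worst signs gives the lower bound

$$h_{j_0}-\sum_{l<j_0,\ l\ne i_0}\theta_lc_{\max(i_0,l)}.$$

If $i_0=1$, this equals $1$. Otherwise the sum equals $(h_{i_0}-\theta_{i_0}c_{i_0})+(h_{j_0}-h_{i_0+1})$, and the bound equals $2\theta_{i_0}c_{i_0}\ge1$. $\blacksquare$

The next theorem is nonasymptotic.

**Theorem 4.** *Consider any formation and any feedback law with gain $\xi\le w$. Let $0<g\le1$, and suppose that*

$$L:=\Big(1-\frac{\xi}{4w}\Big)\frac{mwg^2}{2e^g(1+gA)}\ge4.$$

*Put $P(T)=34\cdot2^n(T+1)L^{3/2}e^{-L}$.*

*(i) Under Assumption 1, $\mathbb P(\mu_k-\Theta\notin gZ\text{ for some }k\le T)\le P(T)$.*

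*(ii) If the law has floor $\gamma$, then from any initial state, $\mathbb P(\mu_k-\Theta\notin gZ)\le P(T_\gamma)$ for every*

$$k\ge T_\gamma:=\Big\lceil\frac{2LA}{\gamma w}\log\frac{L}{wg}\Big\rceil.$$

**Proof:** Let $x=\mu-\Theta$. For $r\ge g$, define

$$Y_S=1-\frac{f(S)-x(S)/r}{w},\qquad\varphi(Y)=\int_{1/L}^1e^{L(2tY-t^2)}\frac{dt}{t^2},\qquad\Psi_r(x)=\sum_S\varphi(Y_S).$$

If $x\notin rZ$, then some $Y_S>1$. Integrating over $[1-L^{-1/2},1]$ then gives $\Psi_r(x)\ge\varphi(1)\ge e^{L-1}/\sqrt L$.

*One step.* Let $x\in rZ$ and $p=M\mathbf 1_S$. By stationarity and the gain bound,

$$q:=\sum_{i\in S}\theta_i(1-p_i)=\sum_{j\notin S}\theta_jp_j\le\xi/2.$$

Put $\alpha=1-q/w\in[1/2,1]$. Lemma 3 says that $u[i]-u[j]\ge rY_S$ across the cut. Hence

$$\mathbb E\,x'(S)-x(S)=\sum_{j\notin S}\theta_jp_ju[j]-\sum_{i\in S}\theta_i(1-p_i)u[i]\le-qrY_S,$$

that is, $\mathbb EY_S'\le\alpha Y_S$.

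By (10), the variance of $N'(S)$ is at most $2mq(1+rA)$. Apply (F3) with $\lambda=2Lt/(mrw)\le g$. Since $(1+rA)/r^2$ decreases in $r$,

$$\log\mathbb E\,e^{2Lt(Y_S'-\mathbb EY_S')}\le mq(1+rA)\lambda^2e^g\le2Lt^2\frac qw\Big(1-\frac{\xi}{4w}\Big)\le Lt^2(1-\alpha^2).$$

Thus $\mathbb E\,e^{L(2tY_S'-t^2)}\le e^{L(2\alpha tY_S-\alpha^2t^2)}$. Change variables from $t$ to $\alpha t$. Where $\alpha t<1/L$, the exponent is at most $2$. We obtain $\mathbb E\,\varphi(Y_S')\le\alpha\varphi(Y_S)+e^2L$.

With floor $\gamma$, we have $q\ge\theta_1\gamma\ge w\gamma$. Setting $\gamma=0$ when there is no floor, we conclude that

$$\mathbb E\,\Psi_r(x')\le(1-\gamma)\Psi_r(x)+B,\qquad B=e^22^nL. \tag{12}$$

*Part (i).* Take $r=g$. For the equilibrium start, (F3) and (11) give

$$\log\mathbb E\,e^{L(2tY_S-t^2)}\le L(2t-t^2)\big(1-f(S)/w\big)\le0.$$

So $\mathbb E\,\Psi_g(x_0)\le B$. Stop (12) at the first exit and apply Markov's inequality.

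*Part (ii).* We shrink the polytope slowly. Let $\beta=\gamma w/(LA)\le1$ and $r_j=g(1+\beta)^{T_\gamma-j}$ for $0\le j\le T_\gamma$. Define

$$H_j=\min\{\Psi_{r_j}(x_{k-T_\gamma+j}),\ \varphi(1)\}.$$

Since $r_0\ge L/w$, initially every $Y_S$ is at most $1/L$, and $H_0\le B$.

On $r_jZ$, replacing $r_j$ by $r_{j+1}$ increases each $Y_S$ by at most $\beta A/(2w)=\gamma/(2L)$. Outside $r_jZ$, we already have $\Psi_{r_j}\ge\varphi(1)$. Hence $\min\{\Psi_{r_{j+1}},\varphi(1)\}\le e^\gamma\Psi_{r_j}$ everywhere.

If $H_j<\varphi(1)$, then (12) applies and gives $\mathbb EH_{j+1}\le H_j+e^\gamma B$. This inequality is trivial if $H_j=\varphi(1)$. Since $\gamma\le1/2$, summing over $j$ and applying Markov's inequality proves (ii). $\blacksquare$

**Corollary 2.** *Under Assumptions 1 and 2, the worst-case value of $\max_{k\le T}\|u_k\|_\infty$ over laws with gain $\xi$ lies between*

$$(1-o(1))Ag_-\qquad\text{and}\qquad(1+o(1))Ag_+,$$

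*in the probabilistic sense of Corollary 1. The corresponding bounds for $D_H$ are $(1-o(1))g_-\|v\|/\sqrt8$ and $(3+o(1))g_+\|v\|/\sqrt8$, where $\|v\|^2=\sum_i\theta_iv[i]^2$.*

*For laws that also have floor $1/T$, the same bounds hold for the error at a long-run expected fraction $1-o(1)$ of all times.*

**Proof:** Theorem 3 gives the lower bounds, since $v[1]=A$ and $D_H\sim\|u\|/\sqrt8$ as $u\to0$.

For the upper bounds, apply Theorem 4 with $g=(1+\varepsilon)g_+$. Then $L\sim(1+\varepsilon)^2\log T$, and $T_\gamma=T^{1+o(1)}$ for $\gamma=1/T$. Inequality (10) bounds the relative error by $gA$.

It also gives $|u[i]|\le g(v[i]+2W_{i-1}c_i)$. Each $v^{(j)}$ has weighted mean zero, so

$$\|v^{(j)}\|^2=\|v^{(j-1)}\|^2+W_{j-1}(\theta_jc_j)^2+\theta_j(W_{j-1}c_j)^2.$$

Therefore $\sum_i\theta_i(W_{i-1}c_i)^2\le\|v\|^2$, and $\|u\|\le3g\|v\|$. $\blacksquare$

**Remark 2** *(The Hellinger Gain).* Constraint (LP3) of [1] uses the gain $D_H(\mu_k,\Theta)$, which is at most $gA$ while $\mu_k-\Theta\in gZ$. Theorem 4(i) uses the gain only before the first exit. Its small-step hypothesis therefore holds automatically for these matrices when $gA\le w$.

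**Remark 3** *(The Bound in [1]).* The law in Theorem 3(ii) has every matrix property used in the convergence proof of [1], yet its long-run error is much larger than $m^{-1/2}$. The variance-based bound in [1, Theorem 6] thus does not follow from those properties alone. Theorem 4(ii) supplies a bound that does, for a common matrix with gain at most $w$. We do not claim that the particular minimum-cost matrices of [1] attain the worst case.

## VI. Examples

### A. Extreme Configurations for the Uniform Formation

The staircase has $a_2=0$ exactly when $L\ge m\log2$. By Theorems 1 and 2, the fastest feedback law gathers all agents in one bin in time $2^m$, up to a factor polynomial in $m$ and $n$. Without feedback, the probability of this event at each time is $n^{1-m}$.

To empty one bin, define $t_0=0$ and $t_{j+1}>t_j$ by $J(t_{j+1},t_j)=1$. Put $\kappa_n=t_0+\dots+t_{n-1}$. Then $a_n=0$ exactly when $L\ge m/\kappa_n$. For $m\ge\kappa_n$, the fastest time to empty a bin is therefore $e^{m/\kappa_n}$, again up to a polynomial factor.

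Since $J(x,y)\sim(\sqrt x-\sqrt y)^2$ as $x/y\to1$, we have $t_j\sim j^2$ and $\kappa_n\sim n^3/3$. Without feedback, the probability of an empty bin at each time is at most $ne^{-m/n}$.

### B. Amplification for Other Formations

The inequalities $1/j\le\theta_j/W_j<1$ show that $(n-1)/2\le A<2^{n-1}-1$. The uniform formation thus has the least amplification.

| Weights proportional to | $A$ |
|---|---|
| $1,1,\dots,1$ | $(n-1)/2$ |
| $1,1,1,1,2,2,4$ (Fig. 2 of [1]) | $41/9$ |
| $1,2,3,\dots,n$ | $(n-1)(n+6)/12$ |
| $1,1,2,4,\dots,2^{n-2}$ | $(3/2)^{n-1}-1$ |
| $1,r,\dots,r^{n-1}$, as $r\to\infty$ | tends to $2^{n-1}-1$ |

## VII. Conclusion

Stationarity alone confines a finite swarm, but to a much larger region than independent sampling suggests. For the uniform formation this region is an explicit permutohedron, and protection against every feedback law requires a number of agents cubic in the number of bins. For other fixed formations and small steps, the product (1) determines the worst relative error within a factor $\sqrt2$. We have not closed that factor, and we have not treated large steps for nonuniform formations.

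## Appendix

**(F1)** *(Majorization [15].)* The following are equivalent: $x$ majorizes $y$; $y$ is the image of $x$ under a doubly stochastic matrix; $y$ lies in the convex hull of the permutations of $x$. In this case, every symmetric convex function is at least as large at $x$ as at $y$.

**(F2)** *(Zubkov and Serov [16].)* Let $X\sim\mathrm{Bin}(\nu,1/2)$, and let $\mathcal N$ be standard normal. For integers $1\le y<\nu/2$,

$$\mathbb P(X\le y)\ge\mathbb P\big(\mathcal N\le-\sqrt{2J(\nu-y,y)}\big).$$

**(F3)** *(Bennett's bound [17].)* If $X$ is a sum of independent Bernoulli variables and $\lambda\ge0$, then

$$\log\mathbb E\,e^{\lambda(X-\mathbb EX)}\le(e^\lambda-1-\lambda)\operatorname{Var}X\le\tfrac12\lambda^2e^\lambda\operatorname{Var}X.$$

**(F4)** *(Moderate deviations [18, Theorem 3.7.1].)* Fix $p,\eta\in(0,1)$, and let $X_\nu$ be a $\mathrm{Bin}(\nu,p)$ variable standardized to mean zero and variance one. If $t\to\infty$ and $t=o(\sqrt\nu)$, then, for either sign,

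$$\mathbb P\big(\pm X_\nu\in[(1-\eta)t,t]\big)\ge e^{-(1+o(1))t^2/2}.$$
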